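# A Short Correctness Proof for Hypertableau Reasoning in $\mathcal{SHOIQ}^+$

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short, self-contained proof that the hypertableau algorithm of Motik, Shearer, and Horrocks decides satisfiability of $\mathcal{SHOIQ}^+$ knowledge bases and can be implemented in 2NExpTime. The derivation rules are unchanged. We need two provisos, neither of which limits the knowledge bases that can be decided: the RBox must list certain implied axioms, and the blocking order must not allow a successor of a root individual to be blocked. Counterexamples show that the published theorem is false if either proviso is omitted. We prove termination for derivations that obey two restrictions on merging, which a simple strategy guarantees. Unrestricted derivations, contrary to a published lemma, can be infinite. The proof rests on an invariant about adjacency, a family of local maps from the unraveled model to the ABox, and one inequality on the lengths of names.

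## 1. Introduction

The description logic $\mathcal{SHOIQ}^+$ covers much of the ontology language OWL 2. It combines nominals, inverse roles, and number restrictions, so its models need not be forest-shaped, and model-building algorithms for it are hard to verify. One such algorithm is the hypertableau calculus of Motik, Shearer, and Horrocks (2009), henceforth MSH, which underlies the reasoner HermiT (Glimm, Horrocks, Motik, Stoilos, & Wang, 2014).

Theorem 1 of MSH makes two claims. First, a knowledge base is satisfiable exactly when some derivation for its preprocessed form has a clash-free leaf. Second, this test can be implemented in 2NExpTime. The proof consists of several long case analyses, and we are not aware of a later simplification.

In this paper, we prove both claims for the whole logic, with numbers coded in binary and with the original rules. We use no lemma of MSH. The theorem cannot be proved exactly as printed, because it needs two provisos.

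- The RBox must be *closed*: transitivity must be declared for a role and its inverse together, and symmetry must also be stated as a role inclusion. Adding implied axioms closes any RBox.
- The ordering that parameterizes blocking must be *safe*: it must not allow a successor of a root individual to be blocked. Any ordering can be made safe while retaining anywhere blocking at all greater depths.

If either proviso is dropped, the algorithm can accept an unsatisfiable knowledge base.

MSH derive the complexity bound from their Lemma 7, according to which every derivation is finite. That lemma is also false. We prove its conclusion for *regular* derivations, which obey two restrictions on merging, and we show that the choices left open by the calculus can always be made regularly. Section 5 contains all the counterexamples.

## 2. Preliminaries

We use the standard syntax and semantics. A *role* is an atomic role $R$ or its inverse $R^-$. We put $R^{--}=R$ and read $R^-(s,t)$ as notation for $R(t,s)$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq R'$, $\mathsf{Tra}(R)$, $\mathsf{Sym}(R)$, $\mathsf{Ref}(R)$, $\mathsf{Irr}(S)$, $\mathsf{Asy}(S)$, and $\mathsf{Dis}(S,S')$, with $S$ and $S'$ simple. These express inclusion, transitivity, symmetry, reflexivity, irreflexivity, asymmetry, and disjointness. Let $\sqsubseteq^*$ be the least preorder on roles that contains the inclusions of $\mathcal R$ and is preserved by inverting both sides. A role $S$ is *simple* if no $R\sqsubseteq^* S$ has $\mathsf{Tra}(R)$ or $\mathsf{Tra}(R^-)$ in $\mathcal R$.

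*Concepts* are built from $\top$, $\bot$, atomic concepts, nominals $\{a\}$, and $\exists S.\mathsf{Self}$ using $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$, $\forall R.C$, ${\geq}n\,S.C$, and ${\leq}n\,S.C$, with $S$ simple. A *knowledge base* $\mathcal K$ consists of an RBox, finitely many general concept inclusions (GCIs) $C\sqsubseteq D$, and a finite ABox of assertions $C(a)$, $R(a,b)$, $a\approx b$, and $a\not\approx b$. Its size $|\mathcal K|$ is measured with numbers in binary. We write $\mathsf{nnf}(C)$ for the negation normal form of $C$, and $\dot\neg C$ for $\mathsf{nnf}(\neg C)$. In an interpretation $I$, an element $e$ is an *$R$-neighbor* of $d$ if $(d,e)\in R^I$.

An RBox is *closed* if it contains $\mathsf{Tra}(R^-)$ whenever it contains $\mathsf{Tra}(R)$, and $R\sqsubseteq R^-$ whenever it contains $\mathsf{Sym}(R)$. Adding these axioms does not change the models. Nor does it change the simple roles, since $R$ is simple exactly when $R^-$ is.

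## 3. Motivation and Proof Overview

In this section, we explain what makes the existing proof long, how we shorten it, and which ideas we take from earlier work.

### 3.1 Causes of Complexity in the Existing Proof

The calculus builds ABoxes in which trees of *blockable* individuals hang from arbitrarily connected *root* individuals. To show that this shape is preserved, MSH classify the equalities that can arise and follow them through three case tables. Their soundness proof extends the model as new roots appear. Their completeness proof analyzes the relative position of two elements three times: for at-least restrictions, for clause antecedents, and for equalities. Their termination proof maintains a three-part invariant on role assertions, equalities, and the changing distance from each root to the named individuals.

### 3.2 The New Proof at a Glance

Each of these four arguments can be replaced by a shorter one.

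1. **Equalities need no classification.** The two sides of an annotated equality are adjacent to the individual in its annotation. We therefore read off their positions from the role assertions at the moment of merging.
2. **All roots can be interpreted in advance.** If we also let an annotation contribute to the truth of its equality, soundness says only that true premises have a true conclusion.
3. **Relative positions need to be analyzed only once.** We map the neighborhood of each element of the model back to the ABox. Every clause is then checked by composing a variable assignment with this map.
4. **Roots can be measured by their names.** The length of a name never changes, and bounding it immediately bounds the number of roots.

We treat the clauses that come from knowledge bases, which is all the theorem requires. MSH state their intermediate lemmas for a somewhat larger class.

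### 3.3 Related Work

The calculus and the division of its analysis into preservation, soundness, completeness, and termination are due to MSH; see also Motik, Shearer, and Horrocks (2008). So is the idea of interpreting new roots as enumerated neighbors. Unraveling under pairwise blocking follows Horrocks, Sattler, and Tobies (2000). The preprocessing arguments are standard (Plaisted & Greenbaum, 1986; Tobies, 2001; Motik, 2006), and we include them only to be self-contained.

Trading the level of a root against the depth of a blockable individual goes back to Horrocks and Sattler (2007). Our inequality (2) is one part of the invariant of MSH, with name length in place of distance. In a consequence-based calculus, Tena Cucala, Cuenca Grau, and Horrocks (2018) order generated nominals compatibly with their names and bound the lengths of those names, which is close to our restriction (R1). For a different tableau procedure, Hoehndorf (2026, Section 11.7) reports a termination proof in Lean that suspends the at-most rule at a nominal while nominal introduction is pending. This is close to our restriction (R2).

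Ancestor blocking is automatically safe. We also recall, without having verified it, that the HermiT code does not block successors of roots. We thus claim no novelty for the provisos themselves, and our counterexamples concern the published calculus only.

## 4. The Algorithm and Its Correctness

We describe preprocessing in Section 4.1 and analyze the calculus in Section 4.2. Throughout, $\mathcal K$ is a $\mathcal{SHOIQ}^+$ knowledge base with a closed RBox $\mathcal R$.

### 4.1 Preprocessing

#### 4.1.1 Removing Transitivity

**Definition 1.** Let $\mathsf{clos}(\mathcal K)$ be the least set of concepts that

- contains $\mathsf{nnf}(\neg C\sqcup D)$ for each GCI $C\sqsubseteq D$ and $\mathsf{nnf}(C)$ for each assertion $C(a)$ of $\mathcal K$,
- is closed under subconcepts,
- contains $\dot\neg C$ along with ${\leq}n\,S.C$, and
- contains $\forall S.C$ along with $\forall R.C$ whenever $S\sqsubseteq^*R$ and $\mathsf{Tra}(S)\in\mathcal R$.

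To obtain $\Omega(\mathcal K)$, delete the transitivity axioms and add $\forall R.C\sqsubseteq\forall S.\forall S.C$ for all $\forall R.C\in\mathsf{clos}(\mathcal K)$ and $S$ as in the last item.

**Lemma 1.** *$\Omega(\mathcal K)$ is equisatisfiable with $\mathcal K$ and computable in polynomial time.*

*Proof.* Each member of $\mathsf{clos}(\mathcal K)$ has the form $C$ or $\forall S.C$, where $C$ is $D$ or $\dot\neg D$ for a subconcept $D$ of a concept from the first item. This gives the time bound. The added axioms hold in every model of $\mathcal K$.

Conversely, let $J\models\Omega(\mathcal K)$. Obtain $I$ from $J$ by adding to each $R^J$ the transitive closure of every $S^J$ with $S\sqsubseteq^*R$ and $\mathsf{Tra}(S)\in\mathcal R$. This respects inverses because $\mathcal R$ is closed. Simple roles are unchanged, and reflexivity and role inclusions are preserved. Symmetry is preserved because it is stated as an inclusion. If $\mathsf{Tra}(R)\in\mathcal R$, then $R^I$ is the transitive closure of $R^J$. Thus $I\models\mathcal R$.

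It remains to show $C^J\subseteq C^I$ for $C\in\mathsf{clos}(\mathcal K)$. We use induction on quantifier depth and then on size. Only two cases are not immediate. For ${\leq}n\,S.C$, the role $S$ is unchanged, and the hypothesis for $\dot\neg C$ gives $C^I\subseteq C^J$. For $\forall R.C$, let $d\in(\forall R.C)^J$ and $(d,e)\in R^I$. Either $(d,e)\in R^J$, or a nonempty $S^J$-path leads from $d$ to $e$ for some $S$ as above. In the latter case $d\in(\forall S.C)^J$, and the axiom $\forall S.C\sqsubseteq\forall S.\forall S.C$ carries this concept along the path. Either way, $e\in C^J\subseteq C^I$. □

#### 4.1.2 Normalization

From now on we write $\exists R.C$ as ${\geq}1\,R.C$, count $\top$ among the atomic concepts, and write the bottom concept as $\neg\top$. A *literal* is an atomic concept or its negation. In Section 4, $A$ ranges over atomic concepts and $B$ over literals.

**Definition 2.** For each concept $D$, let $\alpha_D$ be a literal over a fresh atomic concept. (MSH choose its sign so as to preserve Horn axioms; the sign is irrelevant here.) The transformation $\Delta$ adds $\top(a)$ for a fresh $a$ and rewrites each GCI $C\sqsubseteq D$ as $\top\sqsubseteq\mathsf{nnf}(\neg C\sqcup D)$. It then applies the following steps exhaustively, for $D$ not a literal.

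- Replace a disjunct $D=D_1\sqcap\dots\sqcap D_k$ by $\alpha_D$, and add $\top\sqsubseteq\dot\neg\alpha_D\sqcup D_i$ for each $i$.
- In a disjunct $\forall R.D$ or ${\geq}n\,R.D$, or in an assertion $D(a)$, replace $D$ by $\alpha_D$, and add $\top\sqsubseteq\dot\neg\alpha_D\sqcup\mathsf{nnf}(D)$.
- In a disjunct ${\leq}n\,R.D$, replace $D$ by $\dot\neg\alpha_{\dot\neg D}$, and add $\top\sqsubseteq\dot\neg\alpha_{\dot\neg D}\sqcup\dot\neg D$.
- Replace $\top\sqsubseteq C\sqcup\neg\{a\}$ by $C(a)$, reading an empty $C$ as $\neg\top$.

Put $\mathcal K'=\Delta(\Omega(\mathcal K))$. Its concept assertions contain only literals, and its GCIs have the form $\top\sqsubseteq C_1\sqcup\dots\sqcup C_k$ with each $C_i$ as in Table 1.

**Lemma 2.** *$\mathcal K'$ is equisatisfiable with $\mathcal K$ and computable in polynomial time.*

*Proof.* The axioms produced by a step entail the axiom they replace. Conversely, all of them hold if we extend a model of $\Omega(\mathcal K)$ by interpreting each $\alpha_D$ as $D$, in order of introduction. Only literals are ever copied, and each occurrence of a subconcept of the input, possibly dualized, causes a bounded number of steps. Now apply Lemma 1. □

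#### 4.1.3 Translation into Clauses

A *clause* is a universally quantified implication from a conjunction of atoms, the *antecedent*, to a disjunction of atoms, the *consequent*. An equality may carry an *annotation* $@^u_{\leq n\,R.B}$, abbreviated $@^u$, which does not affect its satisfaction.

**Table 1: Atoms Contributed by a Disjunct** (indices range from $1$ to $n+1$)

| Disjunct | Antecedent | Consequent |
|---|---|---|
| $A$ | | $A(x)$ |
| $\neg A$ | $A(x)$ | |
| $\{a\}$ | $O_a(z)$ | $x\approx z$ |
| ${\geq}n\,R.B$ | | ${\geq}n\,R.B(x)$ |
| $\exists R.\mathsf{Self}$ | | $R(x,x)$ |
| $\neg\exists R.\mathsf{Self}$ | $R(x,x)$ | |
| $\forall R.A$ | $R(x,y)$ | $A(y)$ |
| $\forall R.\neg A$ | $R(x,y)$, $A(y)$ | |
| ${\leq}n\,R.A$ | $R(x,y_i)$, $A(y_i)$ | $y_i\approx y_j\,@^x_{\leq n\,R.A}$ for $i<j$ |
| ${\leq}n\,R.\neg A$ | $R(x,y_i)$ | $A(y_i)$, and $y_i\approx y_j\,@^x_{\leq n\,R.\neg A}$ for $i<j$ |

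**Definition 3.** $\Xi(\mathcal K')$ consists of an ABox $\mathcal A_0$ and a set of clauses. The ABox is that of $\mathcal K'$ together with $O_a(a)$ for each nominal $\{a\}$, where $O_a$ is a fresh atomic concept. Each GCI yields one clause, formed from the rows of Table 1 for its disjuncts. Different disjuncts share only the variable $x$. The RBox axioms yield their defining clauses, with $\bot$ for the empty consequent:

$$R(x,y)\to R'(x,y),\qquad R(x,y)\to R(y,x),\qquad {}\to R(x,x),$$
$$S(x,x)\to\bot,\qquad S(x,y)\wedge S(y,x)\to\bot,\qquad S(x,y)\wedge S'(x,y)\to\bot.$$

Finally, the clause ${}\to\top(x)$ fixes the treatment of $\top$, which MSH leave implicit.

**Lemma 3.** *Every model $I$ of $\Xi(\mathcal K')$ is a model of $\mathcal K'$.*

*Proof.* Only the GCIs need checking. Suppose that $d$ violates every disjunct of a GCI. Send $x$ to $d$, the variable of each $\{a\}$ to $a^I$, the variable of each $\forall R.B$ to an $R$-neighbor of $d$ outside $B^I$, and the variables of each ${\leq}n\,R.B$ to distinct $R$-neighbors of $d$ in $B^I$. This assignment violates the clause. □

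### 4.2 The Hypertableau Calculus

We first restate the calculus of MSH, adding some terminology.

**Definition 4** (Hypertableau Calculus).

**Individuals.** The individuals of $\mathcal A_0$ are *named*. A *root* is a string $u=a.\gamma_1\ldots\gamma_k$, where $a$ is named, $k\geq0$, and each $\gamma_j$ is a triple $\langle R,B,i\rangle$. Its *rank* is $\mathsf{rk}(u)=k$. A *blockable* individual is a string $s=u.i_1\ldots i_k$, where $u$ is a root, $k\geq1$, and the $i_j$ are positive integers. Its *depth* is $\mathsf{dep}(s)=k$; roots have depth $0$. For an integer $i$, we call $s.i$ a *successor* of $s$, and $s$ its *predecessor*. Ancestors, descendants, and siblings are defined accordingly, so a root is never a descendant. An individual is *foreign* to a root $u$ if it is blockable and not a successor of $u$.

**ABoxes.** Equalities and inequalities are read symmetrically. Two individuals, possibly equal, are *adjacent* if a role assertion relates them. Besides its assertions, an ABox records *renamings* $u\mapsto v$ between roots. Following renamings from $u$ as far as possible yields $\|u\|$. *Witnesses* for ${\geq}n\,R.B(s)$ are individuals $w_1,\dots,w_n$ such that the ABox contains all $R(s,w_i)$, all $B(w_i)$, and $w_i\not\approx w_j$ for all $i<j$.

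**Blocking.** Let $L(s)$ and $L(s,t)$ be the sets of atomic concepts asserted of $s$ and atomic roles asserted of $(s,t)$. The *signature* of a blockable $s$ with predecessor $s'$ is
$$\big(L(s),\,L(s'),\,L(s,s'),\,L(s',s)\big).$$
Fix a strict partial ordering $\prec$ in which ancestors precede their descendants. By induction on $\prec$ within the ABox, a blockable $s$ is *directly blocked* by $t$ if $t\prec s$ and $t$ is an unblocked blockable individual with the same signature. An individual is *blocked* if it is directly blocked or has a blocked predecessor. It is *active* if it has no blocked predecessor.

**Merging.** To *merge $s$ into $t$*, first *prune* the descendants of $s$ by deleting every assertion that mentions one. Then replace $s$ by $t$ in all assertions. Annotations count as parts of assertions in both steps. If $s$ and $t$ are roots, record $s\mapsto t$. We say that $s$ and its descendants are *removed*.

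**Rules.** The following rules apply to an ABox $\mathcal A$.

- ***Hyp*-rule.** Suppose that $\sigma$ maps the variables of a clause to active individuals of $\mathcal A$, and that it sends all antecedent atoms, but no consequent atom, into $\mathcal A$. Branch over the consequent atoms $V$, adding $\sigma(V)$. If there are none, add $\bot$.
- **$\geq$-rule.** Suppose that ${\geq}n\,R.B(s)\in\mathcal A$, that $s$ is unblocked, and that there are no witnesses each of which is unblocked or a successor of $s$. Add assertions that make $n$ distinct successors of $s$, new to the branch, into witnesses.
- **$\approx$-rule.** Suppose that $\mathcal A$ contains $s\approx t$, possibly annotated, with $s$ and $t$ distinct and active. Merge $s$ into $t$ if $t$ is named, if $t$ is a root and $s$ is not named, or if $s$ is a descendant of $t$. Otherwise merge $t$ into $s$.
- **$\bot$-rule.** If $s$ is active and $\mathcal A$ contains $s\not\approx s$, or both $A(s)$ and $\neg A(s)$, add $\bot$.
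- ***NI*-rule.** Suppose that $s\approx t\,@^u_{\leq n\,R.B}\in\mathcal A$, where $u$ is a root, $s$ is foreign to $u$, $t$ is blockable, and $s$ and $t$ are active and possibly equal. Branch over $1\leq i\leq n$, merging $s$ into $\|u.\langle R,B,i\rangle\|$.

**Precedence.** The $\approx$-rule may not be applied to an equality while the *NI*-rule applies to an equality with the same two sides.

**Derivations.** An ABox has a *clash* if it contains $\bot$. A *derivation* is a tree of ABoxes that starts from $\mathcal A_0$. A node is a leaf if it has a clash or admits no rule. The children of any other node are the outcomes of one freely chosen rule application.

By the $\approx$-rule, named individuals are merged only into named individuals, roots only into roots, and no individual into its own descendant. Two unnamed roots can be merged in either direction.

A removed individual never returns on a branch, since the $\geq$-rule introduces only new names and the *NI*-rule only roots that have not been renamed. In particular, a root is renamed at most once, and to a root not yet renamed, so $\|u\|$ is well defined.

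**Lemma 4** (Preservation). *The following hold throughout every derivation.*

- **(P1)** *Each blockable individual is adjacent to its predecessor. Of two distinct adjacent blockable individuals, one is the predecessor of the other.*
- **(P2)** *If $s\approx t\,@^u$ is present, then $u$ is adjacent to $s$ and to $t$. Each unannotated equality has a named side, and $O_a(s)$ is present only for named $s$.*
- **(P3)** *A blockable individual is merged only into a root, a sibling, its predecessor, or its predecessor's predecessor.*

*Proof.* (P1) and (P2) hold in $\mathcal A_0$. Assume that they hold before some step.

For (P3), let the step merge $s$ into a blockable $t$. It then applies the $\approx$-rule to two blockable individuals, so by (P2) the equality is annotated with some $u$ adjacent to both. If $u$ is a root, then $s$ and $t$ are successors of $u$, for otherwise the *NI*-rule would take precedence. If $u$ is blockable, then by (P1) each of them is $u$, its predecessor, or one of its successors. As $t$ is not a descendant of $s$, (P3) follows.

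Next, we show that the step preserves (P1) and (P2). This is clear for the $\geq$- and $\bot$-rules. By the form of the clauses, the *Hyp*-rule makes no two distinct individuals newly adjacent, adds only equalities that satisfy (P2), and never adds $O_a(s)$.

Finally, let $s$ be merged into $t$. Every surviving blockable individual keeps its predecessor and stays adjacent to it. All newly adjacent pairs involve $t$, so (P1) holds if $t$ is a root. Otherwise $s$ is blockable, and after pruning it is adjacent only to roots, to itself, and to its predecessor $s'$. By (P3), $t$ is $s'$, a successor of $s'$, or the predecessor of $s'$, so (P1) holds again. For (P2), the role assertions that accompany a surviving annotated equality also survive and undergo the same replacement, and named individuals are replaced only by named ones. □

We next show that the rules cannot refute a satisfiable knowledge base.

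**Lemma 5** (Soundness). *If $\mathcal K'$ is satisfiable, then every derivation has a branch without a clash.*

*Proof.* Let $I\models\mathcal K'$, and put $O_a^I=\{a^I\}$. For each element $d$, role $R$, and literal $B$ such that $d$ has finitely many $R$-neighbors in $B^I$, fix a list of these neighbors without repetitions. Interpret all roots by induction on rank: $u.\langle R,B,i\rangle$ denotes the $i$-th entry of the list for $(u^I,R,B)$, or an arbitrary element if there is no such entry.

Call $s\approx t\,@^u_{\leq n\,R.B}$ *true* if the list for $(u^I,R,B)$ exists, has at most $n$ entries, and contains $s^I$, and $s^I=t^I$. Call $u\mapsto v$ true if $u^I=v^I$. Other assertions have their usual meaning. Everything in $\mathcal A_0$ is true, and $\bot$ is not. It thus suffices to show that, if everything at an inner node is true, then the same holds at some child once its new blockable individuals are interpreted.

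The $\bot$-rule cannot apply. For the $\geq$-rule, interpret the new successors as distinct neighbors of the required kind. The $\approx$-rule replaces an individual by one with the same value. So does the *NI*-rule, if we choose $i$ to be the position of $s^I$ in the list.

For the *Hyp*-rule, we need a true consequent atom. This is immediate unless the clause comes from a GCI. In that case $\sigma(x)^I$ satisfies some disjunct, and the antecedent atoms of its row in Table 1 are true. Hence a consequent atom of that row is true. For the rows ${\leq}n\,R.B$, the reason is as follows. Either some $\sigma(y_i)^I$ lies outside $B^I$, so that $B=\neg A$ and $A(\sigma(y_i))$ is true, or all $n+1$ of these elements lie in a list of length at most $n$, so that an annotated equality is true. □

Completeness requires our proviso on the ordering.

**Definition 5** (Safe Ordering). The ordering $\prec$ is *safe* if no blockable individual precedes a successor of a root.

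Under a safe ordering, successors of roots are never blocked. The ancestor relation is safe. Any ordering becomes safe if we keep only the ancestor pairs and the pairs $t\prec s$ with $\mathsf{dep}(s)\geq2$.

**Lemma 6** (Completeness). *If $\prec$ is safe and some derivation has a clash-free leaf $\mathcal A$, then $\Xi(\mathcal K')$ is satisfiable.*

*Proof.* For each active $s$ in $\mathcal A$, let $\beta(s)$ be $s$ if $s$ is unblocked, and a fixed individual that directly blocks $s$ otherwise. Let $W$ be the set of words $p=s_0\cdots s_k$ over the individuals of $\mathcal A$ in which $s_0$ is a root and each $s_{i+1}$ is a successor of $\beta(s_i)$. Put $\pi(p)=\beta(s_k)$.

We identify roots with one-letter words, so that $\pi(p)$ is a root $u$ only for $p=u$. The values of $\pi$ are exactly the unblocked individuals, since an unblocked $w$ is the value of the word that lists its ancestors and then $w$.

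*Local maps.* For each $p\in W$, we define a partial map $h_p$ from $W$ to the active individuals. Intuitively, $h_p(q)$ is to $\pi(p)$ what $q$ is to $p$.

- (a) $h_p(p)=\pi(p)$.
- (b) If $q=pw$ for a letter $w$, then $h_p(q)=w$, and $h_q(p)$ is the predecessor of $\pi(q)$.
- (c) If $p\neq q$, at least one of them is a root, and neither of $\pi(p),\pi(q)$ is the predecessor of the other, then $h_p(q)=\pi(q)$ and $h_q(p)=\pi(p)$.

These cases are disjoint. Indeed, if $q=pw$ and $p$ is a root, then safety gives $\pi(q)=w$, whose predecessor is $\pi(p)$. Furthermore, $h_p(q)$ is defined exactly when $h_q(p)$ is, and then

$$L(h_p(q))=L(\pi(q)),\qquad L(\pi(p),h_p(q))=L(h_q(p),\pi(q)).\tag{1}$$

This is trivial in cases (a) and (c). In case (b), the four equations for $(p,q)$ and $(q,p)$ say precisely that $w$ and $\beta(w)$ have the same signature.

*The model.* Define $I$ on $W$ by $a^I=\|a\|$ and, for atomic $A$ and $R$,

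$$A^I=\{p\mid A\in L(\pi(p))\},\qquad R^I=\{(p,q)\mid h_p(q)\text{ is defined and }R\in L(\pi(p),h_p(q))\}.$$

For each $p$, with $s=\pi(p)$, the map $h_p$ has three properties.

**(H1)** *If $h_p(q)=w$, then $q\in A^I$ iff $A(w)\in\mathcal A$, and $(p,q)\in R^I$ iff $R(s,w)\in\mathcal A$, for atomic and inverse roles alike. Moreover, $\neg A(w)\in\mathcal A$ implies $q\notin A^I$.*

This follows from (1) and from the fact that the $\bot$-rule does not apply.

**(H2)** *If $w$ is adjacent to $s$ and is unblocked or a successor of $s$, then $w$ is a value of $h_p$.*

Cases (a) and (b) supply $s$, its successors, and its predecessor. For any other $w$, one of $s$ and $w$ is a root by (P1), so case (c) applies to any $q$ with $\pi(q)=w$.

**(H3)** *If $h_p$ takes the value $w$ twice, then $s$ is a root and $w$ is foreign to $s$.*

Cases (a) and (b) yield $s$, its successors, and its predecessor once each, and case (c) yields none of these. So $w=\pi(q)$ for two words $q$ under case (c). Then $w$ is not a root, and hence $s$ is.

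*The assertions hold.* Assertions about named individuals are never pruned, so $\mathcal A$ contains $\mathcal A_0$ with each $a$ replaced by $\|a\|$. In particular, $\|a\|\in W$. Since $h_u(v)=v$ for roots $u$ and $v$, the concept and role assertions hold by (H1). The equalities and inequalities hold because no rule applies.

*The clauses hold.* Let $\mu$ satisfy the antecedent of a clause in $I$. Put $p=\mu(x)$, $s=\pi(p)$, and $\sigma=h_p\circ\mu$ on $x$ and the $y$-variables. This is defined because each $y$-variable shares an antecedent role atom with $x$. For a $z$-variable, $\mu(z)\in O_a^I$ is a named individual by (P2), and we put $\sigma(z)=\mu(z)$.

By (H1), $\sigma$ sends the antecedent into $\mathcal A$. Its values are active and the *Hyp*-rule does not apply, so $\sigma(V)\in\mathcal A$ for some consequent atom $V$. We show that $\mu$ satisfies $V$.

- If $V$ is an atomic concept or role atom, use (H1).
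- If $V$ is ${\geq}n\,R.B(x)$, then $\sigma(V)$ has witnesses as in (H2), because $s$ is unblocked and the $\geq$-rule does not apply. They are distinct because the $\bot$-rule does not apply. By (H1), choosing a preimage of each under $h_p$ gives $n$ distinct $R$-neighbors of $p$ in $B^I$.
- If $V$ is an equality, then both sides of $\sigma(V)$ are the same individual $w$, since no merge is possible. For $V=(x\approx z)$, this makes $\pi(p)$ the root $\mu(z)$, so $p=\mu(z)$. For $V=(y_i\approx y_j\,@^x)$, we get $\mu(y_i)=\mu(y_j)$, since otherwise, by (H3), the *NI*-rule would apply to $w\approx w\,@^s$. □

We now turn to termination, which holds for any ordering but requires some care in merging.

**Definition 6** (Regular Derivation). A derivation is *regular* if the following hold whenever the $\approx$-rule merges an individual $s$ into an individual $t$.

- **(R1)** If $s$ is a root, then $\mathsf{rk}(t)\leq\mathsf{rk}(s)$.
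- **(R2)** If the equality used is annotated with a root $u$, then $s$ is not foreign to $u$.

**Lemma 7** (Termination). *On each branch of a regular derivation, the number of individuals and the number of steps are at most doubly exponential in $|\mathcal K|$. In particular, every regular derivation is finite.*

*Proof.* Let $m$ be the number of atomic concepts and roles in $\Xi(\mathcal K')$, let $N$ be the number of named individuals, and let $g$ be the sum of the numbers in the number restrictions of $\mathcal K'$. Put $D=4^m+1$.

*Depths are at most $D$.* An unblocked blockable individual and its blockable ancestors are all unblocked and are linearly ordered by $\prec$, so their signatures differ. There are at most $4^m$ signatures, and only unblocked individuals receive successors.

*Ranks are at most $D$.* We prove by induction that

$$\mathsf{rk}(u)+\mathsf{dep}(w)\leq D\quad\text{whenever $w$ is adjacent and foreign to a root $u$.}\tag{2}$$

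Only a merge, say of $s$ into $t$, can create such a pair.

If $s$ is a root, a new pair $(t,w)$ comes from $(s,w)$. Since $w$ was not pruned, it is foreign to $s$, and (R1) gives (2).

If $s$ and $t$ are both blockable, a new pair $(u,t)$ comes from $(u,s)$. Here $s$ is foreign to $u$, for otherwise (P3) would make $t$ a successor of $u$ as well. Since (P3) also gives $\mathsf{dep}(t)\leq\mathsf{dep}(s)$, we obtain (2).

If $s$ is blockable and $t$ is a root, then by (P1) the only possible new pair is $(t,s')$, for $s'$ the predecessor of $s$. Assume that $s'$ is foreign to $t$. The merge has one of three causes.

- The $\approx$-rule uses an unannotated equality. Then $t$ is named by (P2), so $\mathsf{rk}(t)=0$.
- The *NI*-rule uses an equality annotated with $u$. Then $s$ is adjacent and foreign to $u$, and (R1) gives $\mathsf{rk}(t)\leq\mathsf{rk}(u)+1$. Hence $\mathsf{rk}(t)+\mathsf{dep}(s')\leq\mathsf{rk}(u)+\mathsf{dep}(s)\leq D$.
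- The $\approx$-rule uses an equality annotated with $u$. As $s'$ is blockable, $s$ is foreign to every root, so $u$ is blockable by (R2). By (P1) and (P2), $u$ is adjacent to $t$ and is $s'$, $s$, or a successor of $s$. Hence $u$ is foreign to $t$, and $\mathsf{rk}(t)+\mathsf{dep}(s')\leq\mathsf{rk}(t)+\mathsf{dep}(u)\leq D$.

This proves (2). A root $u.\langle R,B,i\rangle$ is introduced only when $u$ is adjacent to a foreign individual, so its rank is at most $D$. At most $g$ triples are available, and therefore at most $N(g+1)^D$ roots occur on the branch.

*Each individual $s$ receives at most $g$ successors.* Let the *vicinity* of $s$ consist of $s$, its predecessor, its successors, and all roots. Once the $\geq$-rule has been applied to ${\geq}n\,R.B(s)$, this assertion has witnesses in the vicinity. It keeps such witnesses until $s$ is removed: a step that does not remove $s$ prunes nothing in the vicinity, and it can merge a member of the vicinity only if that member is a root or a successor of $s$. A root is merged into a root, and a successor stays in the vicinity by (P3). Whenever $s$ is unblocked, every member of its vicinity is unblocked or a successor of $s$. So the rule is never applied to this assertion again.

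*Counting steps.* At most $M=N(g+1)^{2D}$ individuals thus occur on the branch. Each merge removes one for good, and each application of the $\geq$-rule introduces one. Every other step adds an absent assertion. An assertion disappears only when one of its individuals is removed, so none is added twice. An assertion mentions at most three individuals, and so the branch has $O(|\mathcal K'|\cdot M^3)$ steps. This is doubly exponential because $m$, $N$, and $\log(g+1)$ are polynomial in $|\mathcal K|$. Finally, derivations are finitely branching. □

**Lemma 8** (Strategy). *A regular derivation exists.*

*Proof.* Prefer the *NI*-rule to the $\approx$-rule, and both to the other rules. Merge roots in a direction that obeys (R1), which the $\approx$-rule always permits.

Before applying the *Hyp*-rule with $\sigma(x)$ a root, modify $\sigma$ as follows. For each at-most disjunct that has a variable sent to some $w$ foreign to $\sigma(x)$, choose one such $w$ and send all $y$-variables of that disjunct to $w$. The rule remains applicable. Indeed, the modified instance contains only atoms of the original instance, on the same sides, and equalities $w\approx w\,@^{\sigma(x)}$. The latter are absent from the ABox because the *NI*-rule does not apply.

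Suppose now that the *Hyp*-rule adds $s\approx t\,@^u$ with $s\neq t$. If $u$ is a root, then neither side is foreign to $u$. Blocking is unchanged, so the *NI*-rule is still inapplicable, and the $\approx$-rule applies to this equality alone. The next step therefore merges its sides in accordance with (R2). Merging never turns identical sides into distinct ones, so no other annotated equality with distinct sides ever occurs. □

The main theorem now follows.

**Theorem 1.** *Let $\mathcal K$ be a $\mathcal{SHOIQ}^+$ knowledge base with a closed RBox, let $\mathcal K'=\Delta(\Omega(\mathcal K))$, and let $\prec$ be safe. Then $\mathcal K$ is satisfiable if and only if some derivation for $\Xi(\mathcal K')$ has a clash-free leaf. In that case every finite derivation, and hence every regular one, has such a leaf. For any safe ordering decidable in polynomial time, such as the ancestor relation, the test can be implemented in 2NExpTime in $|\mathcal K|$.*

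*Proof.* A clash-free leaf implies that $\mathcal K$ is satisfiable, by Lemmas 6, 3, and 2. Conversely, if $\mathcal K$ is satisfiable, then every finite derivation has a clash-free leaf by Lemmas 2 and 5, and a finite derivation exists by Lemmas 7 and 8.

For the implementation, follow the strategy of Lemma 8, guess one outcome at each step, and accept at a clash-free leaf. By Lemma 7, the number of steps and the size of each ABox are at most doubly exponential. If successors are numbered consecutively, names have at most exponential length. Each clause has at most exponential size, and each at-least assertion requires at most exponentially many witnesses. A step can therefore be found by searching through all tuples of individuals of at most exponential length, which takes doubly exponential time. □

## 5. Discussion

In this section, we show that closedness and safety cannot be omitted from Theorem 1, and that neither (R1) nor (R2) can be omitted from Lemma 7. We then describe two settings in which fewer restrictions suffice. In the examples, $A$ and $B$ are atomic, assertions of $\top$ are suppressed, and $\exists T.\{o\}$ is normalized to ${\geq}1\,T.Q$ with $Q\sqsubseteq\{o\}$.

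### 5.1 The Need for Closed RBoxes

The knowledge base
$$\mathsf{Tra}(R),\quad R(a,b),\quad R(b,c),\quad(\forall R^-.A)(c),\quad\neg A(a)$$
is unsatisfiable. Since $\mathsf{Tra}(R^-)$ is not listed, $\Omega$ merely deletes $\mathsf{Tra}(R)$, and the result is satisfiable.

Symmetry causes the same problem. The knowledge base with RBox $\{\mathsf{Sym}(R),\,S\sqsubseteq R,\,\mathsf{Tra}(S),\,\mathsf{Tra}(S^-)\}$ and ABox $\{S(a,b),\,S(b,c),\,(\forall R.A)(c),\,\neg A(a)\}$ is unsatisfiable, but its encoding has a model on $\{a,b,c\}$ in which $A$ denotes $\{b,c\}$.

### 5.2 The Need for Safe Orderings

Consider the assertions $A(a)$, $A(b)$, and $T(b,o)$ with the axioms
$$A\sqsubseteq\exists R.B,\quad B\sqsubseteq\exists S.A,\quad\exists S^-.B\sqsubseteq\exists T.\{o\},\quad\top\sqsubseteq{\leq}1\,T^-.A,\quad\mathsf{Dis}(R^-,S).$$
This knowledge base is unsatisfiable. In a model, $b$ would have an $R$-neighbor $d$ in $B$, and $d$ an $S$-neighbor $e$ in $A$. Then $e$ is related to $o$ by $T$, so $e=b$, and the pair $(d,b)$ violates disjointness.

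Now take any ordering with $a.1\prec b.1$. Expand the existential restrictions along $R$, $S$, and $T$ to create $a.1$, $a.1.1$, and $a.1.1.1$, and merge the last of these into $o$. The *NI*-rule then turns $a.1.1$ into a root, which is merged into $b$. Finally, create the $R$-successor $b.1$ and apply the *Hyp*-rule exhaustively. The role assertions are now
$$R(a,a.1),\quad S(a.1,b),\quad T(b,o),\quad R(b,b.1),$$
with $L(a)=L(b)=\{A\}$ and $L(a.1)=L(b.1)=\{B\}$. Thus $a.1$ blocks $b.1$, no rule applies, and there is no clash.

This refutes Theorem 1 of MSH for such orderings. A copy of $a.1$ placed below $b$ would meet $b$ both as its predecessor and as its $S$-neighbor. This is exactly the overlap of cases (b) and (c) that safety excludes in Lemma 6.

### 5.3 The Need for Regular Derivations

Let $\prec$ be the ancestor relation, and consider $A(a)$ with the axioms
$$A\sqsubseteq\exists R.B,\quad B\sqsubseteq\exists R.A,\quad A\sqsubseteq\exists S.A,\quad A\sqsubseteq\exists T.\{o\},$$
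$$\top\sqsubseteq{\leq}1\,S^-.A,\qquad\top\sqsubseteq{\leq}1\,T^-.A.$$
This knowledge base has a one-element model. In a derivation, any unblocked $s$ with $A(s)$ can acquire $T(s,o)$ by creating a $T$-successor and merging it into $o$.

Call a root $v$ *ready* if the ABox contains $A(v)$ and $T(v,o)$ but no assertion $R(v,w)$. Below a ready root we can build a chain of successors with
$$R(v,s_1),\ B(s_1),\ R(s_1,s_2),\ A(s_2),\ S(s_2,s_3),\ A(s_3),\ T(s_3,o).$$
The three signatures differ, so no $s_i$ is blocked. Suppose that $s_3$ is now merged into $v$. From $S(s_2,v)$ we derive $s_2\approx s_2\,@^v$, and the *NI*-rule turns $s_2$ into the new root $v'=v.\langle S^-,A,1\rangle$, which we make ready. There are two ways to repeat this forever.

- **Violating only (R2).** Start with $v=a$. In each round, derive $s_3\approx v\,@^o$ and merge $s_3$ into $v$ by the $\approx$-rule. No root is ever merged.
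- **Violating only (R1).** Let $r=o.\langle T^-,A,1\rangle$. Build a chain below $a$ and apply the *NI*-rule to $s_3\approx s_3\,@^o$, which makes $r$ ready. In each later round, take $v=\|r\|$, so that the *NI*-rule merges $s_3$ into $v$. End the round by deriving $v\approx v'\,@^o$ and merging $v$ into $v'$. This prunes $s_1$, so $v'=\|r\|$ is ready.

Both derivations consist of one infinite branch, contradicting Lemma 7 of MSH. Their proof bounds the distance from each root to a named individual, whereas their count of roots needs a bound on ranks. Here the ranks grow indefinitely, although every new root becomes adjacent to $o$.

### 5.4 When Fewer Restrictions Suffice

Suppose that $\mathcal K$ has no nominals. Unannotated equalities then relate only named individuals. The case analysis for (2) shows that every new pair of a root and an adjacent foreign individual requires an earlier such pair, so none ever arises. Hence the *NI*-rule never applies, and every derivation is regular. In Lemma 6, case (c) can then be confined to pairs of roots, which makes safety unnecessary. For nominal-free knowledge bases with closed RBoxes, every derivation under every ordering therefore terminates with the correct answer.

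For the full logic, one can instead delete from the *NI*-rule the requirement that $t$ be blockable. The proofs of Lemmas 4–7 are unaffected, and (R2) then follows from rule precedence. In this variant, every derivation that obeys (R1) is finite, whatever the order of rule applications.

## 6. Conclusion

We have shown that the hypertableau algorithm, run with a closed RBox and a safe ordering, decides satisfiability in $\mathcal{SHOIQ}^+$ and has a 2NExpTime implementation. The proof needs no classification of equalities, analyzes the unraveled model once, and bounds the roots by a single inequality. It also identifies which choices of the calculus affect its correctness: successors of roots should not be blocked, and merges into roots should respect the lengths of names.
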